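\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\srank}{srank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{When Clients Have Higher-Rank Hessians:\\ Sharp Finite-Sample Bounds without the Wigner Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank updates in federated learning have been motivated by a theorem of Park and Klabjan, according to which a client's Hessian has a larger stable rank than the server's. That theorem replaces sampling error by a Wigner matrix, fixes the rank of the population Hessian, and sends the dimension to infinity. We remove all three restrictions. For averages of bounded per-sample Hessians with arbitrary mean and covariance, in finite dimension, we bound the relative stable rank gap from above and below, with a quantitative failure probability. Both bounds are asymptotically attained. We also show that the server's stable rank can exceed the client's by at most a factor close to $1+\rho$, where $\rho$ is the stable rank of the population Hessian divided by that of the noise. This factor is optimal, as is the logarithmic dependence on dimension in our sample size condition. In the Wigner model we obtain the exact leading term of the gap, which corrects the earlier estimate by a factor of four. For a class of least-squares problems we find the exact sample size at which the order of client and server reverses.
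\end{abstract}

\section{Introduction}

In federated learning (FL, \cite{mcmahan}), a server trains a model on data that stay distributed among clients. Each client sees a small part of the data, so its loss has different curvature from the loss of the server. This difference matters when clients save communication by restricting their updates to low rank, as in methods built on LoRA \cite{hu}.

Park and Klabjan \cite{park} measured the difference with the stable rank $\srank(A)=\|A\|_F^2/\|A\|^2$. Their Theorem 3.2 states that a client with $M$ samples has a Hessian of higher limiting stable rank than a server with $N>M$ samples, and it is the starting point for their algorithm FedLoRU. They write the Hessian on $n$ samples as $H+s_nX$, where $H$ has a fixed finite list of nonzero eigenvalues, $X$ is a Wigner matrix, and $s_n$ decreases in $n$. The dimension tends to infinity, and $\|H\|$ is assumed to be at least the client's noise level.

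An empirical Hessian, however, is an average of per-sample Hessians. Its entries are dependent and have unequal variances, and its mean may have full rank. The conclusion can depend on these features. In least squares, for example, a client's Hessian has rank at most $M$, and we shall see that the order of the stable ranks can be the opposite of the Wigner prediction. We therefore study the empirical Hessians themselves. Our analysis reduces their stable ranks to one convex function of the signal-to-noise ratio. Convexity alone then yields the best possible comparison, with no need to locate individual eigenvalues.

Our contributions are as follows.

\begin{enumerate}
\item We prove upper and lower bounds on the client--server gap for an arbitrary population Hessian and an arbitrary noise covariance, in finite dimension (Theorem \ref{thm:main}). They give a criterion for the client to have the higher stable rank, and they limit the size of any reversal.

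\item We show that both bounds, the limit on reversals, and the logarithm in the sample size condition are optimal (Proposition \ref{prop:sharp}).

\item In the Wigner model we compute the stable rank to first order at every noise level, for every $H$ whose stable rank is of smaller order than the dimension (Theorem \ref{thm:wigner}). In the setting of \cite{park}, this gives the exact normalized gap and a necessary and sufficient condition for it to be positive.

\item For Gaussian least squares whose covariance has effective rank $r$ much larger than its stable rank, we show that the order changes at $MN=r^2$ (Proposition \ref{prop:ls}).
\end{enumerate}

\section{Related Work}

\paragraph{Rank of Hessians in centralized and federated learning}
Hessians of neural networks are observed to have a few dominant eigenvalues \cite{sagun,gurari}. Additive random matrix models for the effect of subsampling were developed in \cite{granziol,baskerville}. The comparison of client and server through the stable rank is due to Park and Klabjan \cite{park}, and theirs is the only earlier theorem on this question that we know. Later theory for low-rank training, such as \cite{wangliu,fedrot}, concerns convergence. The dependence of the Hessian spectrum of linear networks on the data is studied in \cite{singh}. Ipsen and Saibaba \cite{ipsen} show that the stable rank lacks many of the monotonicity properties of the ordinary rank.

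\paragraph{Deformed random matrices and sample covariances}
The outliers of finite-rank deformations are well understood \cite{bgn}, and free probability extends this theory to many nonhomogeneous models \cite{bcsv}. We use only the rank-one Gaussian case. Our upper bound in the Wigner model follows the Sudakov--Fernique approach to spectral edges; see \cite{peng,collins}. For sample covariance matrices, the role of the effective rank was established in \cite{kl}. The upward bias of order $\tr\Sigma/n$ in the top eigenvalue, which drives our least-squares example, is familiar from spiked models \cite{wangfan}.

\paragraph{Gaussian comparison}
Brailovskaya and van Handel \cite{bvh} proved that an independent sum of small matrices has nearly the same spectrum as the Gaussian matrix with the same mean and covariance. Tropp \cite{tropp} obtained a one-sided bound with a smaller logarithmic loss by combining Lindeberg's replacement method with Stahl's theorem \cite{stahl}, and remarked that a two-sided version with additional error terms is possible. We need both directions at his scale. We prove the required auxiliary estimate in Lemma \ref{lem:compare} by adapting his idea.

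\section{Analyzing Stable Ranks under Sampling}

\paragraph{Notation and problem setup}
Unless stated otherwise, matrices are real, symmetric and of size $R\times R$. We write $\|\cdot\|$ for the spectral norm and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, and we set $\srank(0)=0$. The letter $C$ denotes universal constants.

Fix a model with $R$ parameters and a weight vector. Let $A_1,\dots,A_N$ be the Hessians of the loss at $N$ i.i.d.\ samples. Put $H=\E A_1$ and suppose that $\|A_1-H\|\le L$. The server's Hessian $H_N$ is the average of all the $A_i$. The client's Hessian $H_M$ is the average over a uniformly random subset of size $M<N$. We call this the \emph{sampling model}. The client's samples are again i.i.d., so the following assumption holds with $s_n=n^{-1/2}$ and $b_n=L/\sqrt n$, provided $H\neq0$ and $A_1$ is not constant.

\begin{assumption}\label{ass}
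There are a deterministic $H\ne0$, numbers $s_M>s_N>0$, and a nonzero matrix $G$ with centered jointly Gaussian entries such that, for $n\in\{M,N\}$,
\[
H_n=H+s_nZ_n,\qquad Z_n=\sum_i Z_{n,i}.
\]
For each $n$, the finitely many $Z_{n,i}$ are independent and centered, they satisfy $\|Z_{n,i}\|\le b_n$, and the entries of $Z_n$ have the same covariance as those of $G$. The joint law of $(Z_M,Z_N)$ is arbitrary.
\end{assumption}

The model of \cite{park} with bounded entries is the special case $Z_M=Z_N=X$, with one summand for each entry on or above the diagonal. We describe the signal and the noise by
\[
\theta=\|H\|,\quad k=\srank(H),\quad \varphi=\E\|G\|,\quad \tau^2=\E\|G\|_F^2,\quad D=\frac{\tau^2}{\varphi^2},\quad \rho=\frac kD .
\]
Thus $D\ge1$ plays the role of the stable rank of the noise. Two further ratios depend on the sample size:
\[
\pi_n=\frac{s_n^2\tau^2}{\|H\|_F^2+s_n^2\tau^2},\qquad
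\Gamma_n=\frac{\E\|H+s_nG\|}{\E\|s_nG\|}\ \ge\ \max\Big\{1,\frac{\theta}{s_n\varphi}\Big\}.
\]
The first is the share of noise in the squared Frobenius norm. The second measures how far the signal lifts the spectral norm above that of pure noise.

Finally, let $\sigma_*^2=\sup_{|u|=1}\E(u^\top Gu)^2$ and $w^2=\sup_{\|B\|_F=1}\E\langle B,G\rangle^2$. Failure probabilities are expressed through
\begin{equation}\label{eq:eps}
\varepsilon_n=\frac{b_n\log(2R)}{\varphi}+\frac{\sigma_*^2}{\varphi^2}+\frac{w^2}{\varphi^2\min\{k,D\}}+\frac{\sum_i\E\|Z_{n,i}\|_F^4}{\tau^4}.
\end{equation}
The two middle terms add up to at most $2w^2/\varphi^2$. They are small when no single scalar component dominates the noise, and they are $O(1/R)$ for Wigner noise. In the sampling model the last term is $\kappa/n$, where $\kappa=\E\|A_1-H\|_F^4/\tau^4$. In that model $\varepsilon_N\le\varepsilon_M$, and the first and last terms are small as soon as
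\begin{equation}\label{eq:size}
M\gg (L/\varphi)^2\log^2(2R)+\kappa .
\end{equation}

\subsection{Higher Rank of Clients without the Wigner Model}

\paragraph{Stable rank of an empirical Hessian}
We first show that $\srank(H_n)$ is close to the deterministic quantity
\[
\Psi_n=\frac{\|H\|_F^2+s_n^2\tau^2}{(\E\|H+s_nG\|)^2}.
\]

\begin{proposition}\label{prop:law}
Under Assumption \ref{ass}, for $n\in\{M,N\}$ and $\delta\in(0,1]$,
\[
\PP\left(\Big|\frac{\srank(H_n)}{\Psi_n}-1\Big|>\delta\Big(\pi_n+\frac1{\Gamma_n}\Big)\right)\le\frac{C\varepsilon_n}{\delta^2}.
\]
\end{proposition}

All proofs are in Appendix \ref{app}. The factor $\pi_n+1/\Gamma_n$ shrinks with the noise. This lets us determine the sign of the gap even when the ratio of the two stable ranks tends to one.

\paragraph{Gap between client and server}
Define the relative gap
\[
\Delta=\frac{\srank(H_M)-\srank(H_N)}{\srank(H_M)}.
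\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, put
\[
\lambda=\frac{s_N}{s_M},\qquad m=\lambda+\frac{1-\lambda}{\Gamma_N},\qquad \xi=\rho\Big(1+\frac{2\theta}{s_M\varphi}\Big).
\]
For every $\delta\in(0,1]$, with probability at least $1-C(\varepsilon_M+\varepsilon_N)/\delta^2$, we have both
\begin{equation}\label{eq:gap}
1-m^2-(1-\lambda)\xi-\delta(1+\xi)\ \le\ \frac{\Delta}{\pi_M}\ \le\ 1-\max\Big\{\lambda,\frac1{\Gamma_N}\Big\}^2+\delta(1+\xi)
\end{equation}
and
\begin{equation}\label{eq:reverse}
\srank(H_N)\le(1+\delta)(1+\rho)\,\srank(H_M).
\end{equation}
\end{theorem}

In the sampling model $\lambda^2=M/N$. The theorem requires neither a rank bound nor a spectral gap for $H$. In the setting of \cite{park}, $k$ is bounded and $D\sim R/4$, so $\rho$ and $\xi$ are $O(1/R)$. In general, the leading terms in (\ref{eq:gap}) satisfy
\[
(1-\lambda)\Big(1-\frac1{\Gamma_N}\Big)\le 1-m^2\le1-\max\Big\{\lambda,\frac1{\Gamma_N}\Big\}^2\le2\Big(1-\frac1{\Gamma_N}\Big).
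\]
Taking $\delta=(\varepsilon_M+\varepsilon_N)^{1/4}$ therefore gives the following criterion.

\begin{corollary}\label{cor}
Consider a sequence of models with $\varepsilon_M+\varepsilon_N\to0$, $\xi\to0$ and $\limsup\lambda<1$.
\begin{enumerate}[a)]
\item If $\liminf\Gamma_N>1$, then $\PP(c\,\pi_M\le\Delta\le2\pi_M)\to1$ for some $c>0$. In particular, the client has strictly higher stable rank with probability tending to one.
\item If $\Gamma_N\to1$, then $\Delta=o_\PP(\pi_M)$.
\item If $\Gamma_N\to\infty$, then $\Delta=(1-\lambda^2+o_\PP(1))\,\pi_M$.
\end{enumerate}
\end{corollary}

A gap of order $\pi_M$ thus appears exactly when the signal is visible in the spectral norm at the \emph{server}. It need not be visible at the client.

\subsection{Exact Gap in the Wigner Model}

For $\theta\ge 0$ and $a>0$, let $g(\theta,a)=\theta+a^2/\theta$ if $\theta>a$, and $g(\theta,a)=2a$ otherwise.

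\begin{theorem}\label{thm:wigner}
Let $X$ have independent centered entries of variance $\sigma^2/R$ on and above the diagonal, with $\sup_{R,i,j}\E|\sqrt R\,X_{ij}|^{4+\eta}<\infty$ for some $\eta>0$. Let the deterministic matrix $H\neq0$ and the number $s>0$ depend on $R$ in any way such that $\srank(H)=o(R)$. Then, as $R\to\infty$,
\[
\srank(H+sX)=(1+o_\PP(1))\,\frac{\|H\|_F^2+R\sigma^2s^2}{g(\|H\|,\sigma s)^2}.
\]
In particular, if $\theta=\|H\|$ and $s_M>s_N$ are fixed, $H_n=H+s_nX$ and $g_n=g(\theta,\sigma s_n)$, then
\begin{equation}\label{eq:wgap}
\frac{\srank(H_M)-\srank(H_N)}{R}\ \longrightarrow\ \frac{\sigma^2s_M^2}{g_M^2}-\frac{\sigma^2s_N^2}{g_N^2}
\end{equation}
in probability. The limit is positive if $\theta>\sigma s_N$ and zero otherwise.
\end{theorem}

The hypothesis $\theta\ge\sigma s_M$ of \cite{park} is therefore unnecessary, and the limit is never negative. Under that hypothesis the limit equals
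\[
\frac{\sigma^2(s_M^2-s_N^2)}{g_M^2g_N^2}\Big(\theta^2-\frac{\sigma^4s_M^2s_N^2}{\theta^2}\Big).
\]
The leading term of the lower bound in \cite[Theorem 3.2]{park} is $4B_N$ times this expression, where $B_N$ counts the eigenvalues assigned to the spectral edges. The calculation there assigns all $R-O(1)$ non-outlying eigenvalues to the edges $\pm2\sigma s_n$, whereas their mean square is $\sigma^2s_n^2$. That bound should thus be read as a statement about a surrogate for the stable rank. The actual gap is asymptotically one quarter of it.

\subsection{Optimality and Reversal of the Order}

\paragraph{Optimality of the bounds}
The next result shows that the leading terms in Theorem \ref{thm:main} cannot be improved, even within the sampling model.

\begin{proposition}\label{prop:sharp}
Each of the following occurs along a sequence of sampling models, with random quantities converging in probability. In a)--c) we have $\varepsilon_M\to0$. In b)--d) we have $N=KM$, for any prescribed integer $K\ge2$.
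\begin{enumerate}[a)]
\item For any $\rho_0>0$: $\rho\to\rho_0$ and $\srank(H_N)/\srank(H_M)\to1+\rho_0$.
\item For any $\Gamma_0>1$: $\xi\to0$, $\Gamma_N\to\Gamma_0$ and $\Delta/\pi_M\to1-(\lambda+(1-\lambda)/\Gamma_0)^2$. Along another such sequence, $\Delta/\pi_M\to1-\max\{\lambda,1/\Gamma_0\}^2$.
\item For any $\xi_0>0$: $\rho\to0$, $\xi\to\xi_0$, $\Gamma_N\to\infty$ and $\Delta/\pi_M\to1-\lambda^2-(1-\lambda)\xi_0$.
\item For any sufficiently large $c$: $\rho\to0$, the first term of $\varepsilon_M$ tends to $\sqrt{2/c}$, its other terms tend to zero, and $\srank(H_N)/\srank(H_M)$ tends to a constant greater than one.
\end{enumerate}
\end{proposition}

The order can thus reverse at either end of the range of sample sizes. By c), it can reverse once $M$ is so large that $\xi>1+\lambda$, which is exactly where the lower bound in (\ref{eq:gap}) changes sign in this limit. By d), it can reverse when $M$ is an arbitrarily large constant multiple of the right side of (\ref{eq:size}). In particular, Theorem \ref{thm:main} becomes false if $\log(2R)$ in (\ref{eq:eps}) is replaced by any $o(\log R)$.

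\paragraph{Least squares}
Reversal at small sample sizes also occurs in linear regression, where we can treat all sample sizes at once. For the loss $\frac12(y-\omega^\top x)^2$ with $x\sim\mathcal N(0,\Sigma)$, the matrix $H_n$ is the sample covariance $n^{-1}\sum_ix_ix_i^\top$ and $H=\Sigma$.

\begin{proposition}\label{prop:ls}
Let $r=\tr\Sigma/\|\Sigma\|$ and $k=\srank(\Sigma)$, and suppose $k/r\to0$. For every sequence of sample sizes $n\ge1$,
\[
\srank(H_n)=(1+o_\PP(1))\,\frac{n(r^2+nk)}{(n+r)^2}.
\]
If $N=KM$ with $K\ge2$ fixed and $M/r\to a\in[0,\infty)$, then
\[
\frac{\srank(H_M)}{\srank(H_N)}\longrightarrow\frac{(Ka+1)^2}{K(a+1)^2}
\]
in probability. The limit is greater than one if $\lim MN/r^2>1$, and less than one if $\lim MN/r^2<1$.
\end{proposition}

For instance, let $\Sigma$ have eigenvalues $j^{-3/4}$ for $1\le j\le R$. Then $k$ is bounded and $r\sim4R^{1/4}$. If the sample sizes stay fixed while $R\to\infty$, the stable ranks of client and server tend to $M$ and $N$. Hence a large model and a population Hessian of low stable rank do not by themselves give the client the higher rank.

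\section{Conclusion}

We have compared the stable ranks of client and server Hessians under actual sampling, in finite dimension and for arbitrary mean and covariance. When the error parameters $\varepsilon_M$ and $\xi$ are small and the client holds at most a fixed fraction of the data, the relative gap is governed by $\pi_M(1-1/\Gamma_N)$. This is the client's share of noise multiplied by the visibility of the signal at the server. The higher-rank phenomenon of Park and Klabjan therefore extends well beyond Wigner noise. Our examples show that the bounds are sharp and that the phenomenon can fail when clients have too few or too many samples.

\appendix

\section{Proofs of the Main Results}\label{app}

We first collect three lemmas and then prove the results in the order in which they were stated.

\subsection{Useful Lemmas}

We use the Efron--Stein, symmetrization, contraction and Gaussian concentration inequalities \cite{blm}, Cram\'er's theorem, and the following three results.

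\begin{itemize}
\item \emph{Stahl's theorem} \cite{stahl}. For symmetric $A,B$ there is a positive measure $\mu$ with $\tr e^{A+tB}=\int e^{tz}\,d\mu(z)$ for all real $t$. It is supported in $[-\|B\|,\|B\|]$, since $\tr e^{A+tB}\le e^{|t|\|B\|}\tr e^A$.
\item \emph{The Sudakov--Fernique inequality} \cite[Theorem 2.2.3]{adler}. If two continuous Gaussian processes on a compact set have the same mean function and $\E(U_s-U_t)^2\le\E(V_s-V_t)^2$ for all $s,t$, then $\E\sup U\le\E\sup V$.
\item \emph{The rank-one transition} \cite{bgn}. Let $W$ be a GOE matrix, with variance $1/R$ off the diagonal and $2/R$ on it. For fixed $\theta\ge0$ and a unit vector $e$, we have $\|\theta ee^\top+W\|\to g(\theta,1)$ in probability. We also use the classical fact that $\E\|W\|\to2$.
\end{itemize}

In the first two lemmas, $Z=\sum_iZ_i$ is a finite sum of independent centered matrices with $\|Z_i\|\le b$, the centered Gaussian matrix $G\ne 0$ has the covariance of $Z$, and $H$ is any deterministic matrix.

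\begin{lemma}\label{lem:compare}
We have $\big|\E\|H+Z\|-\E\|H+G\|\big|\le6\sqrt{b\varphi\log(2R)}+27\,b\log(2R)$.
\end{lemma}

\begin{proof}
As in \cite{tropp}, we combine Stahl's theorem with replacement of summands. For $\beta>0$ let $F(A)=\beta^{-1}\log(\tr e^{\beta A}+\tr e^{-\beta A})$, so that
\begin{equation}\label{eq:soft}
\|A\|\le F(A)\le\|A\|+\beta^{-1}\log(2R).
\end{equation}

(i) \emph{One replacement.} Fix $A,U$ and put $f(t)=F(A+tU)$. Stahl's theorem for $\beta\diag(A,-A)$ and $\diag(U,-U)$ gives $f(t)=\beta^{-1}\log\int e^{\beta tz}d\mu(z)$, with $\mu$ supported in $[-\|U\|,\|U\|]$. Thus $f''/\beta$ and $f'''/\beta^2$ are the variance and the third central moment of a probability measure on this interval. It follows that $|f'''|\le2\beta\|U\|f''$. Integrating this inequality, as in \cite{bach}, and applying Taylor's formula, we get
\[
\tfrac12e^{-2\beta\|U\|}\,\nabla^2F(A)[U,U]\le F(A+U)-F(A)-\langle\nabla F(A),U\rangle\le\tfrac12e^{2\beta\|U\|}\,\nabla^2F(A)[U,U].
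\]
Now let $U,V$ be centered random matrices with the same covariance, $\|U\|\le a_1$ and $\|V\|\le a_2$. Set $c=e^{-\beta(a_1+a_2)}$. Since $c^2e^{2\beta a_1}=e^{-2\beta a_2}$, taking expectations gives
\begin{equation}\label{eq:swap}
\E F(A+cU)\le\E F(A+V).
\end{equation}
The same holds with $U$ and $V$ exchanged.

(ii) \emph{Doubling.} Let $S_j$ be $2^{-j/2}$ times the sum of $2^j$ independent copies of $Z$. It is a sum of independent matrices of norm at most $2^{-j/2}b$. Replace each such summand $U$ by $(U'+U'')/\sqrt2$, where $U',U''$ are independent copies of $U$. The new summand has the same covariance and norm at most $\sqrt2\,2^{-j/2}b$, and the new sum has the law of $S_{j+1}$. Put $c_j=\exp(-(1+\sqrt2)2^{-j/2}\beta b)$. Applying (\ref{eq:swap}) to one summand at a time, conditionally on the others, gives for every $t\in[0,1]$
\[
\E F(H+tc_jS_j)\le\E F(H+tS_{j+1}),\qquad \E F(H+tc_jS_{j+1})\le\E F(H+tS_j).
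\]
We chain these inequalities over $j$. The matrices $S_j$ converge in law to $G$ and have constant second moments, and $F$ is continuous with linear growth, so we may pass to the limit. With $u=(4+3\sqrt2)\beta b$ we have $\prod_{j\ge0}c_j=e^{-u}$, and therefore
\begin{equation}\label{eq:chain}
\E F(H+e^{-u}Z)\le\E F(H+G),\qquad \E F(H+e^{-u}G)\le\E F(H+Z).
\end{equation}

(iii) \emph{Choice of $\beta$.} Let $a=9b\log(2R)$, so that $\beta^{-1}\log(2R)\le a/u$. By (\ref{eq:soft}) and the second inequality in (\ref{eq:chain}),
\[
\E\|H+G\|-\E\|H+Z\|\le u\varphi+a/u .
\]
The right side equals $2\sqrt{a\varphi}$ at $u=\sqrt{a/\varphi}$.

For the other direction, apply the first inequality in (\ref{eq:chain}) to $e^{-u}H$ in place of $H$, and multiply by $e^u=1+t$, where $0<t\le1$. Since $\log(1+t)\ge2t/(2+t)$,
\[
\E\|H+Z\|-\E\|H+G\|\le t\varphi+\frac{a(1+t)}{\log(1+t)}\le t\varphi+\frac at+2a.
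\]
For $t=\min\{1,\sqrt{a/\varphi}\}$ this is at most $2\sqrt{a\varphi}+3a$.
\end{proof}

\begin{lemma}[cf.\ {\cite[Chapter 11]{blm}}]\label{lem:var}
We have $\Var\|H+Z\|\le2\sigma_*^2+8b\,\E\|Z\|$ and $\Var\|Z\|_F^2\le\sum_i\E\|Z_i\|_F^4+2w^2\tau^2$.
\end{lemma}

\begin{proof}
Let $v$ be a unit vector maximizing $|v^\top(H+Z)v|$. Replacing $Z_i$ by an independent copy $Z_i'$ lowers the norm by at most $|v^\top(Z_i-Z_i')v|$. The Efron--Stein inequality, after averaging over the $Z_i'$, gives
\[
\Var\|H+Z\|\le\sigma_*^2+\E\sup_{|u|=1}\sum_i(u^\top Z_iu)^2 .
\]
Let $\epsilon_i$ be independent random signs. By symmetrization, and by contraction for the map $t\mapsto t^2$, which is $2b$-Lipschitz on $[-b,b]$, the last expectation is at most
\[
\sigma_*^2+4b\,\E\Big\|\sum_i\epsilon_iZ_i\Big\|\le\sigma_*^2+8b\,\E\|Z\|.
\]

For the second claim, expand $\|Z\|_F^2=\sum_i\|Z_i\|_F^2+2\sum_{i<j}\langle Z_i,Z_j\rangle$. The terms are pairwise uncorrelated. Let $\mathcal C_i$ be the covariance operator of $Z_i$ and $\mathcal C=\sum_i\mathcal C_i$. The second sum contributes variance $4\sum_{i<j}\tr(\mathcal C_i\mathcal C_j)\le2\tr\mathcal C^2$. This is at most $2w^2\tau^2$, because $\mathcal C$ has norm $w^2$ and trace $\tau^2$.
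\end{proof}

\begin{lemma}\label{lem:profile}
For $H\neq0$ let $\Phi(x)=\E\|xH/\theta+G/\varphi\|$. On $[0,\infty)$ the function $\Phi$ is convex and nondecreasing, with $\max\{1,x\}\le\Phi(x)\le1+x$. Moreover, $\Phi(x)/x$ is nonincreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
The function $\Phi$ is convex on $\mathbb R$, and it is even because $G$ and $-G$ have the same law. So it is nondecreasing on $[0,\infty)$, with $\Phi(0)=1$. Jensen's inequality gives $\Phi(x)\ge x$, and the triangle inequality gives $\Phi(x)\le1+x$. Likewise, $\Phi(x)/x=\E\|H/\theta+x^{-1}G/\varphi\|$ is an even convex function evaluated at $x^{-1}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:law}}

\begin{proof}
We drop the index $n$. Replacing $H$ by $H/s$, we may take $s=1$. We may also assume $\varepsilon\le1$, since otherwise the claim is trivial.

(i) \emph{Spectral norm.} We have $\E\|H+G\|=\Gamma\varphi$ and $b\log(2R)\le\varepsilon\varphi$. Lemma \ref{lem:compare} gives $|\E\|H+Z\|-\Gamma\varphi|\le33\sqrt\varepsilon\,\varphi$ and, when applied with $H=0$, $\E\|Z\|\le34\varphi$. Lemma \ref{lem:var} then gives $\Var\|H+Z\|\le C\varepsilon\varphi^2$. Hence
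\begin{equation}\label{eq:op}
\E\Big(\frac{\|H+Z\|}{\Gamma\varphi}-1\Big)^2\le\frac{C\varepsilon}{\Gamma^2}.
\end{equation}

(ii) \emph{Frobenius norm.} Put $T=\|H\|_F^2+\tau^2$, so that
\[
\|H+Z\|_F^2-T=2\langle H,Z\rangle+(\|Z\|_F^2-\tau^2).
\]
Since $w^2/\tau^2=w^2/(\varphi^2D)\le\varepsilon$, Lemma \ref{lem:var} bounds the second moment of the last term by $3\varepsilon\tau^4=3\varepsilon\pi^2T^2$. For the cross term, $\E\langle H,Z\rangle^2\le w^2\|H\|_F^2$. Using $\Gamma\le1+\theta/\varphi$, $T\ge2\tau\|H\|_F$ and $T\ge\|H\|_F^2=k\theta^2$, we obtain
\[
\Gamma\,\frac{w\|H\|_F}{T}\le\frac{w}{2\tau}+\frac{w}{\varphi\sqrt k}\le\frac32\sqrt\varepsilon .
\]
With $t=\pi+1/\Gamma\le2$, it follows that
\begin{equation}\label{eq:fro}
\E\Big(\frac{\|H+Z\|_F^2}{T}-1\Big)^2\le C\varepsilon t^2 .
\end{equation}

By Markov's inequality, outside an event of probability $C\varepsilon/\delta^2$, both relative errors in (\ref{eq:op}) and (\ref{eq:fro}) are at most $\delta t/10\le1/5$ in absolute value. If $|e_1|,|e_2|\le e\le1/5$, then $|(1+e_1)/(1+e_2)^2-1|\le5e$. Since $\Psi=T/(\Gamma\varphi)^2$, the claim follows.
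\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Put $x=\theta/(s_M\varphi)$ and $y=\theta/(s_N\varphi)$. Then $x=\lambda y$, $\xi=\rho(1+2x)$, and
\[
\Gamma_M=\Phi(x),\quad\Gamma_N=\Phi(y),\quad\pi_M=\frac1{1+\rho x^2},\quad\pi_N=\frac1{1+\rho y^2},\quad\Psi_n=\frac{D}{\pi_n\Gamma_n^2}.
\]
Write $\Gamma=\Gamma_N$, $q=\Phi(x)/\Phi(y)$ and $Q=\Psi_N/\Psi_M$. These formulas give
\begin{equation}\label{eq:Q}
Q=q^2\,\frac{1+\rho y^2}{1+\rho x^2},\qquad \frac{1-Q}{\pi_M}=1-q^2-\rho\big((qy)^2-x^2\big).
\end{equation}

(i) \emph{Two-sided bound on $Q$.} The two monotonicity statements of Lemma \ref{lem:profile} give $q\ge\max\{\lambda,1/\Gamma\}$. Convexity gives $\Phi(x)\le(1-\lambda)\Phi(0)+\lambda\Phi(y)$, that is, $q\le m$. Since $y\le\Gamma$,
\[
x\le qy\le my=x+(1-\lambda)y/\Gamma\le x+1-\lambda .
\]
Thus $0\le(qy)^2-x^2\le(1-\lambda)(1+2x)$, and (\ref{eq:Q}) yields
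\begin{equation}\label{eq:Qgap}
1-m^2-(1-\lambda)\xi\le\frac{1-Q}{\pi_M}\le1-\max\{\lambda,1/\Gamma\}^2 .
\end{equation}
In particular, $Q\le1+\pi_M\xi$.

(ii) \emph{The bound $Q\le1+\rho$.} Let $a=\Gamma-1$, $B=\rho\Gamma^2$ and $p(t)=(1+ta)^2/(1+t^2B)$. The ratio $(1+\rho y^2)/(1+\rho\lambda^2y^2)$ increases with $y$, and $y\le\Gamma$. Also $q\le m=(1+\lambda a)/\Gamma$. Therefore
\[
Q\le\frac{(1+\lambda a)^2}{\Gamma^2}\cdot\frac{1+B}{1+\lambda^2B}=\frac{p(\lambda)}{p(1)}.
\]
For $t\ge0$, the derivative $p'(t)$ has the sign of $a-tB$. If $B\le a$, then $p$ is nondecreasing on $[0,1]$, and $Q\le1$. If $B>a$, the Cauchy--Schwarz inequality gives $p(\lambda)\le1+a^2/B$, and so
\[
Q\le\frac{1+a^2+a^2/B+B}{\Gamma^2}\le\frac{(1+a)^2+B}{\Gamma^2}=1+\rho .
\]

(iii) \emph{Passage to the random stable ranks.} Let $t_n=\pi_n+1/\Gamma_n$. By Lemma \ref{lem:profile} we have $t_N\le t_M\le2$ and
\[
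\frac{t_M}{\pi_M}\le1+\frac{1+\rho x^2}{\max\{1,x\}}\le2+\rho x\le2(1+\xi).
\]
Apply Proposition \ref{prop:law} to $M$ and to $N$ with $\delta/12$ in place of $\delta$, and take a union bound. With the stated probability,
\[
\frac{\srank(H_N)}{\srank(H_M)}=Q(1+e),\qquad |e|\le\frac{\delta t_M}{4}\le\frac\delta2\min\{1,\ \pi_M(1+\xi)\}.
\]
Together with (ii), this proves (\ref{eq:reverse}). On the same event,
\begin{equation}\label{eq:transfer}
|\Delta-(1-Q)|=Q|e|\le|e|+\pi_M\xi|e|\le\delta\,\pi_M(1+\xi).
\end{equation}
Combining (\ref{eq:transfer}) with (\ref{eq:Qgap}) proves (\ref{eq:gap}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:wigner}}

\begin{proof}
By scaling, we may take $\sigma=s=1$. Write $g(\theta)=g(\theta,1)$ and $\nu=\sqrt{k/R}\to0$, and let $W$ be a GOE matrix. We first show that
\begin{equation}\label{eq:goe}
\E\|H+W\|=(1+o(1))\,g(\theta).
\end{equation}

(i) \emph{Upper bound.} For unit vectors $u,v$,
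\[
\E(u^\top Wu-v^\top Wv)^2=\tfrac4R(1-\langle u,v\rangle^2)\le\tfrac4R|u-v|^2 .
\]
Let $\gamma$ be a standard Gaussian vector and $z=\max\{\theta,1\}+\nu$. By the Sudakov--Fernique inequality and completion of the square,
\[
\E\lambda_{\max}(H+W)\le\E\sup_{|u|=1}\Big(z-u^\top(zI-H)u+\frac{2\langle\gamma,u\rangle}{\sqrt R}\Big)\le z+\frac1R\tr(zI-H)^{-1}.
\]
For each eigenvalue $h$ of $H$ we have $z-h\ge\nu$ and
\[
\frac1{z-h}=\frac1z+\frac h{z^2}+\frac{h^2}{z^2(z-h)}.
\]
Moreover, $\tr H^2/R=\theta^2\nu^2$ and $|\tr H|/R\le\theta\nu$. So the bound above is at most $z+1/z+2\nu\le g(\theta)+3\nu$. The same argument applies to $-H-W$. Both extreme eigenvalues have variance at most $2/R$, by Gaussian concentration. Hence $\E\|H+W\|\le g(\theta)+3\nu+2\sqrt{2/R}$.

(ii) \emph{Lower bound.} After changing the sign of $H$ if necessary, let $He=\theta e$ with $|e|=1$. The average of $OHO^\top$ over orthogonal matrices $O$ fixing $e$ is $\theta ee^\top+a(I-ee^\top)$. Here $a$ is the mean of the other eigenvalues, so $|a|\le\theta\sqrt{k/(R-1)}=o(g(\theta))$. Orthogonal invariance of $W$ and Jensen's inequality give
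\[
\E\|H+W\|\ge\E\|\theta ee^\top+W\|-|a|.
\]
It suffices to consider subsequences along which $\theta$ converges in $[0,\infty]$. If the limit is infinite, we use $\E\|\theta ee^\top+W\|\ge\theta\sim g(\theta)$. If it is finite, we use the rank-one transition, Fatou's lemma, and the fact that the norm is $1$-Lipschitz in $\theta$. This proves (\ref{eq:goe}).

(iii) \emph{General entries.} Put $\chi_{ij}=\sqrt R\,X_{ij}$ and $T=\sqrt R/\log^2(2R)$. Let $\chi'_{ij}$ be $\chi_{ij}\mathbf 1\{|\chi_{ij}|\le T\}$ minus its mean, and let $X'=(\chi'_{ij}/\sqrt R)$. Uniformly in $i,j$,
\[
\big(1-\sqrt{\Var\chi'_{ij}}\big)^2\le\E(\chi_{ij}-\chi'_{ij})^2=O(T^{-2-\eta})=o(1/R).
\]
Thus $\E\|X-X'\|_F^2\to0$. The same estimate lets us couple the Gaussian counterpart $G$ of $X'$ with $W$ so that $\E\|G-W\|\to0$. Indeed, the off-diagonal part of $G-W$ has vanishing mean squared Frobenius norm, and the diagonal part has expected norm $O(\sqrt{\log R/R})$.

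Write $X'$ as a sum over its entries on and above the diagonal. We may take $b=2/\log^2(2R)$, and we have
\[
\varphi\to2,\qquad\tau^2\sim R,\qquad\sigma_*^2\le w^2\le2/R,\qquad\sum_i\E\|Z_i\|_F^4\le2b^2\tau^2 .
\]
Hence $\varepsilon\to0$. Proposition \ref{prop:law} and (\ref{eq:goe}) give the claimed formula for $H+X'$. By (\ref{eq:op}), both norms of $H+X'$ are at least $1$ with probability tending to one. They change by $o_\PP(1)$ when $X'$ is replaced by $X$, so the formula holds for $H+X$.

Finally, if $\theta$ is fixed, then $\|H\|_F^2=o(R)$, which gives (\ref{eq:wgap}). The function $a\mapsto a^2/g(\theta,a)^2$ equals $(\theta/a+a/\theta)^{-2}$ on $(0,\theta]$, where it is strictly increasing, and it equals $1/4$ on $[\theta,\infty)$. This determines the sign of the limit.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Any random symmetric matrix $A$ is the per-sample Hessian of the loss $\frac12\omega^\top A\omega$, so it is enough to specify the law of $A_1$. Let $R=2d$ with $d\to\infty$, and set
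\[
A_1=\theta P+\diag(\zeta_1,\dots,\zeta_d,0,\dots,0).
\]
The $\zeta_j$ are i.i.d., equal to $2$ and to $-2$ with probability $1/8$ each, and equal to $0$ otherwise. The matrix $P$ is a coordinate projection of rank $k\le d$. Then
\[
L=2,\quad\sigma_*=w=1,\quad\tau^2=d,\quad\kappa\le16,\quad\varphi\sim\sqrt{2\log d},\quad D\sim\frac d{2\log d}.
\]
When $M\to\infty$, the first term of $\varepsilon_M$ is asymptotic to $\sqrt{2\log d/M}$ and the other terms vanish.

We use two placements of $P$. In the \emph{disjoint} placement, $P$ is supported on the last $d$ coordinates. Then
\[
\Phi(t)=\E\max\{t,\|G\|/\varphi\}=\max\{t,1\}+o(1).
\]
In the \emph{overlapping} placement, $P$ is supported on the first $k$ coordinates, with $\log k\sim\log d$. Then $\Phi(t)\ge t+\E\max_{j\le k}G_{jj}/\varphi$, and so
\[
\Phi(t)=1+t+o(1).
\]
Both estimates are uniform in $t\ge0$. We keep the notation $x,y,q,Q$ of the proof of Theorem \ref{thm:main}. By choosing $\theta$ we can give $y$ any positive value.

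a) Use the disjoint placement with $k=\lceil\rho_0D\rceil$, $M=d$, $N=d^2$ and $y=1$. Then $x\to0$ and $q\to1$, so $Q\to1+\rho_0$ by (\ref{eq:Q}). Proposition \ref{prop:law} gives the claim.

b) Take $k=\lceil d/\log^2d\rceil$ and $M=d$, so that $\rho\to0$. The overlapping placement with $y=\Gamma_0-1$ gives $q\to\lambda+(1-\lambda)/\Gamma_0$. The disjoint placement with $y=\Gamma_0$ gives $q\to\max\{\lambda,1/\Gamma_0\}$. In both cases $\Gamma_N\to\Gamma_0$ and $\xi\to0$. By (\ref{eq:Q}) and (\ref{eq:transfer}), $\Delta/\pi_M=1-q^2+o_\PP(1)$.

c) Take $k$ and $M$ as in b), with the overlapping placement and $x=\xi_0/(2\rho)\to\infty$. Then $\xi\to\xi_0$, $\Gamma_N\to\infty$, $q\to\lambda$, and
\[
qy-x=\frac{y-x+o(y)}{1+y+o(1)}\to1-\lambda .
\]
Hence $\rho((qy)^2-x^2)\to(1-\lambda)\xi_0$. The claim again follows from (\ref{eq:Q}) and (\ref{eq:transfer}).

d) Use the disjoint placement with $k=1$, $\theta=1/d$ and $M=\lceil c\log d\rceil$. The claims about $\rho$ and $\varepsilon_M$ follow from the parameters above. Since $\log\E e^{t\zeta_1}=t^2/2+t^4/24+O(t^6)$, the Cram\'er rate function of $\zeta_1$ is analytic near zero, with
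\[
I(a)=a^2/2-a^4/24+O(a^6).
\]
So $I(a)/a^2$ is strictly decreasing for small $a>0$. For large $c$, let $a_c>0$ solve $I(a_c)=1/c$.

The first $d$ diagonal entries of $H_M$ are independent. By Cram\'er's theorem, each exceeds a fixed $a\in(0,2)$ in absolute value with probability $d^{-cI(a)+o(1)}$. Therefore $\|H_M\|\to a_c$ in probability, and in the same way $\|H_N\|\to a_{Kc}<a_c$. The squares of these entries of $H_n$ have mean $1/n$ and variance at most $4/n^2$, so $\|H_n\|_F^2=(1+o_\PP(1))\,d/n$. We conclude that
\[
\frac{\srank(H_N)}{\srank(H_M)}\to\frac{a_c^2}{Ka_{Kc}^2}=\frac{I(a_{Kc})/a_{Kc}^2}{I(a_c)/a_c^2}>1 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:ls}}

\begin{proof}
We may assume that $\Sigma$ is diagonal with $\Sigma_{11}=\|\Sigma\|=1$. Then $r=\tr\Sigma$ and $k=\tr\Sigma^2\ge1$, so $r\to\infty$. Let $\Xi$ be an $n\times R$ standard Gaussian matrix and $V=\Xi\Sigma^{1/2}$. We can write $nH_n=V^\top V$, and hence
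\[
\srank(H_n)=\|V\|_{S_4}^4/\|V\|^4,
\]
where $\|\cdot\|_{S_4}$ is the Schatten $4$-norm. Both norms are $1$-Lipschitz functions of $\Xi$. By Gaussian concentration, each differs from its mean by $O(1)$ in $L^4$.

(i) \emph{Numerator.} Summing the squared inner products of the rows of $V$ gives
\[
\E\|V\|_{S_4}^4=n(r^2+2k)+n(n-1)k=(1+o(1))\,n(r^2+nk).
\]
This tends to infinity, so $\|V\|_{S_4}^4=(1+o_\PP(1))\,n(r^2+nk)$.

(ii) \emph{Denominator.} Applying $V^\top$ to the normalized first column of $\Xi$ shows that $\E\|V\|^2\ge n+r-1$.

For an upper bound, write $\|V\|=\sup u^\top\Xi p$, where $|u|=1$ and $p$ ranges over the image of the unit ball under $\Sigma^{1/2}$. Compare this process with $|p|\langle\gamma,u\rangle+\langle\gamma',p\rangle$, where $\gamma\in\mathbb R^n$ and $\gamma'\in\mathbb R^R$ are independent standard Gaussian vectors. The mean squared increment of the second process exceeds that of the first by
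\[
(|p|-|p'|)^2+2(1-\langle u,u'\rangle)(|p||p'|-\langle p,p'\rangle)\ge0 .
\]
The supremum of the second process is $\sup_{|v|\le1}|\Sigma^{1/2}(|\gamma|v+\gamma')|$. Its square is at most $|\gamma|^2+2|\gamma||\Sigma\gamma'|+\gamma'^\top\Sigma\gamma'$. The Sudakov--Fernique and Jensen inequalities give
\[
(\E\|V\|)^2\le n+2\sqrt{nk}+r\le\big(1+\sqrt{k/r}\big)(n+r).
\]
Thus $\|V\|^2=(1+o_\PP(1))(n+r)$, which proves the formula for $\srank(H_n)$.

If $M/r\to a<\infty$ and $N=KM$, then $nk=o(r^2)$ for $n\in\{M,N\}$, and the limit of the ratio follows. The last assertion follows from the identity $(Ka+1)^2-K(a+1)^2=(K-1)(Ka^2-1)$.
\end{proof}

\subsection{Discussion on Theorem \ref{thm:main}}

As in \cite{park}, the weights are fixed independently of the data, and the client samples from the same distribution as the server. Proposition \ref{prop:law} applies separately to each client of a heterogeneous population, but the comparison in Theorem \ref{thm:main} uses a common mean and covariance. We do not treat weights that depend on the client's own samples, and we have not measured $\rho$, $\Gamma_N$ or $\varepsilon_M$ on trained networks. Our results concern the stable rank theorem of \cite{park}; they make no claim about its gradient alignment or convergence theorems.

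\end{document}
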